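# WEIGHTED VALUES AND THE EXACT RANGE OF THE WEBER INCLUSION ON ALGEBRAIC POSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Kern proved that, on a regular algebraic poset with the modular chain property, every modular function below a function $f$ is dominated by a member of the Weber set of $f$. We drop the modular chain property and replace the Weber set by the subset of weighted Shapley values. On every regular algebraic poset, each modular function below $f$ is the sum of such a value and a member of an explicit cone. This cone is the modular recession cone exactly when the modular chain property holds. All closed convex cones that can take its place are determined.

We also show that every regular algebraic poset is order-isomorphic to a convex geometry. An arbitrary algebraic poset satisfies the inclusion of Faigle and Kern for all $f$ if and only if it is regular and its order is a distributive lattice.

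*Mathematics Subject Classification.* 90C27, 91A12, 06D05.

*Key words and phrases.* Algebraic poset, convex geometry, core, distributive lattice, Monge algorithm, Weber set, weighted Shapley value.

## 1. Introduction

Each ordering of the players of a cooperative game yields a vector of marginal costs, which is the vector that the greedy algorithm of Edmonds [1970] computes for that ordering. Weber [1988] proved that the convex hull of these vectors contains the core, whether or not the game is submodular. Monderer *et al.* [1992] sharpened this: every core vector is a weighted Shapley value in the sense of Kalai and Samet [1987].

Less is known when only some coalitions are feasible. Derks and Gilles [1995] extended Weber's theorem to the ideals of a partial order, where a recession cone has to be added. Grabisch [2011] gave a version for certain bounded faces of the core in that setting. Games on convex geometries were studied by Bilbao *et al.* [1999]. On general set systems Weber's inclusion can fail (*cf.* the survey of Grabisch [2013]).

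Faigle and Kern [1998] placed the question in a framework where allocations are modular functions on an *algebraic poset* $\mathcal L$. Write $\mathcal P(f)$ for the set of modular functions below $f$ and $\mathcal W(f)$ for the Weber set. Their main theorem (Theorem 5.1 of their paper) asserts

$$\mathcal P(f)\subseteq \mathcal W(f)+\mathcal P(0)\qquad\text{for all } f\in\mathbb R^{\mathcal L}, \tag{1.1}$$

provided $\mathcal L$ is regular and has the *modular chain property* (MC).

We weaken the hypothesis of this theorem and strengthen its conclusion. For *every* regular algebraic poset we define a set $\Phi(f)\subseteq\mathcal W(f)$ of weighted values and an explicit cone $\mathcal R$, and we prove

$$\mathcal P(f)\subseteq \Phi(f)+\mathcal R\qquad\text{for all } f\in\mathbb R^{\mathcal L}. \tag{1.2}$$

Here $\mathcal R=\mathcal P(0)$ if and only if (MC) holds (Theorem 5.2). Thus (1.2) contains both (1.1) and the inclusion of Monderer *et al.* It follows from a description of all closed convex cones that may stand in place of $\mathcal R$ (Theorem 5.1). We also find the exact range of (1.1): it holds for an algebraic poset if and only if the poset is regular and is a distributive lattice (Theorem 5.3).

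Two consequences deserve mention. In the regular distributive case, we determine how many Weber functions are needed in (1.1) in the worst case. For games on convex geometries, we obtain a substitute for Weber's theorem. If the players are points in $\mathbb R^d$ and the coalitions are cut out by convex sets, it says that each core vector is dominated in the concave order by a weighted Shapley value.

The proofs rest on the fact that regularity alone forces the order of $\mathcal L$ to be that of a convex geometry, although the operation of $\mathcal L$ need not be intersection. Related structural results are known in other models. Kashiwabara and Okamoto [2003] and Fujishige [2004] connect dual greedy algorithms with convex geometries. Faigle and Peis [2008] derive distributivity for pseudolattices with a suitable modular set representation. There a modular identity is assumed for all pairs of elements, whereas here it is given only along covering relations. The use of a fixed point theorem to produce a weighted value goes back to Monderer *et al.* [1992]. The additional difficulty here is to keep the random ordering feasible.

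Two limitations should be stated. Our proof of (1.2) gives no efficient method for finding the weights. Also, in the non-distributive case $\mathcal R$ is necessarily larger than $\mathcal P(0)$, and we do not claim that it is minimal.

Section 2 fixes the model. Sections 3 and 4 contain the structure theory, and Section 5 the results on the core and the Weber set. Section 6 extends the Monge and greedy algorithms to all regular algebraic posets.

## 2. Algebraic Posets and Cone Duality

We recall the model of Faigle and Kern [1998]. Let $(\mathcal L,\le)$ be a finite poset with greatest element $\mathbf 1$. We write $B\lessdot C$ if $C$ is an upper neighbor of $B$, and ${\downarrow}C=\{A\mid A\le C\}$. A triple $(A,B,C)$ is *algebraic* if $A$ and $B$ are incomparable, $A<C$ and $B\lessdot C$. An *algebraic poset* carries a partial operation $\wedge$ such that $A\wedge B$ is defined and $A\wedge B\le B$ for each algebraic triple. Every ${\downarrow}C$ is then an algebraic poset as well.

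A function $f\in\mathbb R^{\mathcal L}$ is *submodular* if

$$f(A)+f(B)\ge f(C)+f(A\wedge B)$$

for all algebraic triples. It is *strictly submodular* if all these inequalities are strict, and *modular* if all are equations. The space $\mathcal M$ of modular functions contains the constant function $m_o=1$. We set

$$\mathcal P(f)=\{m\in\mathcal M\mid m\le f\}.$$

A *Weber function* of $f$ is a modular function that agrees with $f$ on some maximal chain. The *Weber set* $\mathcal W(f)$ is the convex hull of the Weber functions.

Let $r(A)$ be the length of a longest chain in ${\downarrow}A$. The function

$$f_0(A)=-2^{r(A)}$$

is strictly submodular, since $2^{r(A)}+2^{r(B)}\le 2^{r(C)}$ whenever $A,B<C$.

The first assertion of the next lemma is due to Faigle and Kern.

**Lemma 2.1.** *Let the submodular function $f$ and the modular function $m$ agree on a maximal chain $\mathcal C$. Then $m\le f$. If $f$ is strictly submodular, then $m(A)<f(A)$ for all $A\notin\mathcal C$.*

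*Proof.* Let $\mathcal C=\{C_0\lessdot\dots\lessdot C_l\}$ and $g=f-m$. Then ${\downarrow}C_0=\{C_0\}$. Assume $g\ge0$ on ${\downarrow}C_{i-1}$. If $A<C_i$ and $A\not\le C_{i-1}$, then $(A,C_{i-1},C_i)$ is algebraic. Hence $g(A)\ge g(A\wedge C_{i-1})\ge0$. The first inequality is strict if $f$ is strictly submodular. ⋄

For $A\in\mathcal L$, let $v_A$ be the element of the dual space $\mathcal M^*$ given by $v_A(m)=m(A)$. For algebraic triples we have

$$v_A+v_B=v_C+v_{A\wedge B}. \tag{2.1}$$

Let $V_C$ be the span of $\{v_A\mid A\le C\}$. By Lemma 2.1, a modular function that vanishes on a maximal chain of ${\downarrow}C$ vanishes on ${\downarrow}C$. So the vectors of any such chain span $V_C$. In particular, $\dim\mathcal M\le|\mathcal C|$ for each maximal chain $\mathcal C$ of $\mathcal L$. We call $\mathcal C$ *basic* if equality holds, *i.e.*, if its vectors form a basis of $\mathcal M^*$. The algebraic poset is *regular* if all its maximal chains are basic.

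For $\mathcal A\subseteq\mathcal L$, let $\operatorname{cone}(\mathcal A)$ be the convex cone generated by $\{v_A\mid A\in\mathcal A\}$. We define the closed set

$$\Gamma=\bigcup\{\operatorname{cone}(\mathcal C)\mid \mathcal C\text{ a basic chain}\}.$$

The *polar* of a cone $\mathcal K\subseteq\mathcal M$ is $\mathcal K^\circ=\{\gamma\in\mathcal M^*\mid\gamma(y)\le0\text{ for all }y\in\mathcal K\}$. By the Farkas lemma, $\mathcal P(0)^\circ=\operatorname{cone}(\mathcal L)$. In this notation, the modular chain property reads:

(MC) Every member of $\operatorname{cone}(\mathcal L)$ lies in $\operatorname{cone}(\mathcal C)$ for some chain $\mathcal C$.

**Lemma 2.2.** *Let $\mathcal L$ be an algebraic poset and $\mathcal K\subseteq\mathcal M$ a cone. If $\mathcal P(f)\subseteq\mathcal W(f)+\mathcal K$ for all submodular $f$, then $\mathcal K^\circ\subseteq\Gamma$.*

*Proof.* The strictly submodular functions form a non-empty open set. The functions that agree with some modular function on a given non-basic maximal chain form a proper subspace. So there is a strictly submodular $f$ all of whose Weber functions come from basic chains. Since $\mathcal P(f)$ contains a constant function, the hypothesis gives $\mathcal W(f)\ne\emptyset$.

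Let $\gamma\in\mathcal K^\circ$. Choose a Weber function $w$ with $\gamma(w)$ maximal, and let $\mathcal C$ be its chain. By Lemma 2.1, $w$ lies in $\mathcal P(f)$ and is tight exactly on $\mathcal C$. By the hypothesis, $w$ maximizes $\gamma$ over $\mathcal P(f)$. Linear programming duality yields $\gamma\in\operatorname{cone}(\mathcal C)$. ⋄

A *chain representation* of $\gamma$ is a vector $\rho\ge0$, supported on a chain, with $\gamma=\sum_A\rho_Av_A$.

**Lemma 2.3.** *If $\mathcal L$ is regular, every $\gamma\in\Gamma$ has exactly one chain representation.*

*Proof.* Let $\rho$ and $\rho'$ be two of them. Let $w$ be the Weber function of $f_0$ for a maximal chain $\mathcal C\supseteq\operatorname{supp}(\rho)$. Then

$$\sum_A\rho_Af_0(A)=\gamma(w)=\sum_A\rho'_Aw(A)\le\sum_A\rho'_Af_0(A).$$

By symmetry, equality holds. Lemma 2.1 gives $\operatorname{supp}(\rho')\subseteq\mathcal C$. As $\mathcal C$ is basic, $\rho'=\rho$. ⋄

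## 3. The Structure of Regular Algebraic Posets

In this section $\mathcal L$ is regular, with $\dim\mathcal M=n+1$. The vectors of any chain are linearly independent. Hence every maximal chain of ${\downarrow}C$ yields a basis of $V_C$, and $V_B$ is a hyperplane of $V_C$ whenever $B\lessdot C$. For each such pair we fix a function $m_{BC}\in\mathcal M$ that vanishes on ${\downarrow}B$ and has $m_{BC}(C)=1$. Thus

$$V_B=\{\gamma\in V_C\mid\gamma(m_{BC})=0\}. \tag{3.1}$$

**Lemma 3.1.**

(a) *If $B\lessdot C$, $A\le C$ and $A\not\le B$, then $m_{BC}(A)=1$.*

(b) *If $\rho\ge0$ and $\sum_A\rho_Av_A\in V_C$, then $\operatorname{supp}(\rho)\subseteq{\downarrow}C$. In particular, $v_A\in V_C$ if and only if $A\le C$.*

*Proof.* In (a), either $A=C$, or $(A,B,C)$ is algebraic and (2.1) applies.

For (b), take a chain $C=C_0\lessdot\dots\lessdot C_l=\mathbf 1$ and the least $i$ with $\operatorname{supp}(\rho)\subseteq{\downarrow}C_i$. If $i>0$, then $\sum_A\rho_Av_A$ is positive at $m_{C_{i-1}C_i}$ by (a). But every member of $V_C$ vanishes there. ⋄

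The definition of an algebraic poset does not require $A\wedge B\le A$. The next lemma shows that regularity enforces this, and more.

**Lemma 3.2.** *Let $B\lessdot C$, $A\le C$ and $A\not\le B$. Put $d=v_C-v_B$.*

(a) *We have $d\in V_A$, and $v_A-d=v_{A'}$ for some $A'\le A,B$.*

(b) *The elements $A$ and $B$ have an infimum $E$, and $V_E=V_A\cap V_B$.*

*Proof.* For $X<C$ with $X\not\le B$, put $X'=X\wedge B$. Also put $C'=B$. In both cases $X'\le B$ and $v_{X'}=v_X-d$.

We prove $d\in V_A$ by downward induction on $A$. The case $A=C$ is clear. Otherwise choose $A\lessdot X\le C$, so that $d\in V_X$ by induction. Then $v_{A'}$ and $v_{X'}$ lie in $V_X$, whence $A',X'\le X$. With $m=m_{AX}$, Lemma 3.1 shows that both numbers

$$m(A')=-d(m)\qquad\text{and}\qquad m(X')=1-d(m)$$

lie in $\{0,1\}$. So $d(m)=0$, and $d\in V_A$ by (3.1). Now $v_{A'}\in V_A$ gives $A'\le A$, which proves (a).

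Since $A'\le B$, we have $A'\ne A$ and can choose $A'\le E\lessdot A$. If $E\not\le B$, then (a) applied to $E$ gives $v_A=v_{A'}+d\in V_E$, which is impossible. Therefore

$$V_E\subseteq V_A\cap V_B\subsetneq V_A .$$

As $V_E$ is a hyperplane of $V_A$, the first inclusion is an equality. By Lemma 3.1(b), $E$ is the infimum of $A$ and $B$. ⋄

A *convex geometry* on a finite set $N$ is an intersection-closed family of subsets that contains $\emptyset$ and $N$ and satisfies $|C|=|B|+1$ whenever $B\lessdot C$. A finite lattice is *meet-distributive* if, for each non-minimal $C$, the interval from the infimum of the lower neighbors of $C$ up to $C$ is Boolean. By a theorem of Edelman [1980] (see also Edelman and Jamison [1985]), a finite lattice is meet-distributive if and only if it is isomorphic to a convex geometry.

**Theorem 3.1.** *Every regular algebraic poset is order-isomorphic to a convex geometry.*

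*Proof.* We first show, by downward induction on $B$, that $\inf(A,B)$ exists and

$$V_{\inf(A,B)}=V_A\cap V_B. \tag{3.2}$$

This is clear for $B=\mathbf 1$. Otherwise let $B\lessdot C$ and $A_1=\inf(A,C)$. The pairs $(A,B)$ and $(A_1,B)$ have the same lower bounds, and $V_A\cap V_B=V_{A_1}\cap V_B$. The claim for $(A_1,B)$ is trivial if $A_1\le B$, and is Lemma 3.2(b) otherwise. Having a greatest element, $\mathcal L$ is therefore a lattice.

Let $B_1,\dots,B_k$ be the lower neighbors of $C$. Put $d_i=v_C-v_{B_i}$ and $m_i=m_{B_iC}$. Lemma 3.1(a) gives $d_i(m_j)=\delta_{ij}$. For $I\subseteq\{1,\dots,k\}$, let $B_I$ be the infimum of $C$ and the $B_i$ with $i\in I$. Let $Z=B_{\{1,\dots,k\}}$. By (3.1) and (3.2),

$$V_{B_I}=\{\gamma\in V_C\mid\gamma(m_i)=0\text{ for }i\in I\}=V_Z\oplus\operatorname{span}\{d_j\mid j\notin I\}.$$

Hence $B_I\le B_J$ if and only if $I\supseteq J$.

Now let $Z\le A\le C$ and $I=\{i\mid A\le B_i\}$. Then $A\le B_I$. By Lemma 3.2(a), $V_A$ contains every $d_j$ with $j\notin I$, and hence contains $V_{B_I}$. So $A=B_I$, and the interval $[Z,C]$ is Boolean. ⋄

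**Convention:** From now on a regular $\mathcal L$ is identified with a convex geometry on a set $N$. Then $|N|=n$ and $r(A)=|A|$.

Conversely, every convex geometry is regular under $\wedge=\cap$, and its modular functions are those of the form $A\mapsto c+\sum_{i\in A}x_i$ (Faigle and Kern [1998], Proposition 3.2 and Example 4.1). The order does not determine $\wedge$, however. The reduced meet of antichains treated by Faigle and Kern is one example. Here is another.

**Example 3.1.** Let $\mathcal L$ be regular with greatest element $T$, and let $D\in\mathcal L$ be arbitrary. Adjoin elements $A,B,C$ with $T\lessdot A,B\lessdot C$, and set $A\wedge B=B\wedge A=D$. This adds three function values and one equation, and it lengthens every maximal chain by two. So the new algebraic poset is regular for every choice of $D$.

## 4. The Modular Chain Property and Distributivity

A convex geometry is a distributive lattice if and only if it is closed under unions. Indeed, in a distributive lattice the rank of the supremum of $A$ and $B$ is $|A|+|B|-|A\cap B|=|A\cup B|$, and the converse is obvious. In this case $\mathcal L$ consists of the ideals of a partial order $(N,\preceq)$.

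We show that the local identity (2.1) then extends to all pairs. For particular operations on ideals, such identities are familiar (*cf.* Hoffman [1982] and Feigin and Makhlin [2021]).

**Lemma 4.1.** *Let $\mathcal L$ be regular and distributive. For all $A,B\in\mathcal L$ there is some $D\in\mathcal L$ with $D\subseteq A\cap B$ and*

$$v_A+v_B=v_{A\cup B}+v_D .$$

*Proof.* Put $C=A\cup B$. If $A\subseteq X\lessdot Y\subseteq C$, then $Y\cap B\not\subseteq X$. So Lemma 3.2(a) gives $v_Y-v_X\in V_{Y\cap B}\subseteq V_B$. Summing along a chain from $A$ to $C$, we get $v_C-v_A\in V_B$.

We use induction on $|A\setminus B|$. If $A\subseteq B$, take $D=A$. Otherwise choose $B\subseteq E\lessdot C$. Then $A\not\subseteq E$, and Lemma 3.2(a) provides $A'\subseteq A\cap E$ with

$$v_E=v_{A'}+(v_C-v_A).$$

The right-hand side lies in $V_{A'\cup B}$. Hence $E=A'\cup B$ by Lemma 3.1(b). By induction, $v_{A'}+v_B=v_E+v_D$ for some $D\subseteq A'\cap B$. Substituting for $v_E$ gives the claim. ⋄

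**Lemma 4.2.** *Let $\mathcal L$ be regular. If $v_A+v_B=v_C+v_D$ and $D\subseteq C$, then $C=A\cup B$.*

*Proof.* By Lemma 3.1(b), $A,B\subseteq C$. We use induction on $|C\setminus B|$, the case $B=C$ being clear. Choose $B\subseteq E\lessdot C$. Evaluation at $m_{EC}$ gives $m_{EC}(A)=1+m_{EC}(D)$. So $A\not\subseteq E$ and $D\subseteq E$.

Lemma 3.2(a) yields $A'\subseteq A$ with $v_{A'}+v_B=v_E+v_D$. By induction, $E=A'\cup B$. The only element of $C\setminus E$ lies in $A$, so $C=A\cup B$. ⋄

**Lemma 4.3.** *An algebraic poset with $\Gamma=\operatorname{cone}(\mathcal L)$ is regular.*

*Proof.* We use induction on $|\mathcal L|$ and may assume $|\mathcal L|>1$. Let $k=\dim\mathcal M$. Call $B\lessdot\mathbf 1$ *good* if it lies on a basic chain.

Let $B$ be good. Then $\dim V_B=k-1$, and some $m_B\in\mathcal M$ vanishes on ${\downarrow}B$ and has $m_B(\mathbf 1)=1$. By (2.1), $m_B=1$ everywhere outside ${\downarrow}B$.

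The restrictions of the members of $\mathcal M$ to ${\downarrow}B$ form a space of dimension $k-1$. Since ${\downarrow}B$ has a maximal chain with $k-1$ elements, they are all the modular functions of ${\downarrow}B$. The dual space for ${\downarrow}B$ can thus be identified with $V_B$.

Each $\gamma\in\operatorname{cone}({\downarrow}B)$ lies in $\operatorname{cone}(\mathcal C)$ for some basic $\mathcal C$. Because $\gamma(m_B)=0$, it even lies in $\operatorname{cone}(\mathcal C\cap{\downarrow}B)$. So finitely many closed cones of this kind cover the $(k-1)$-dimensional convex set $\operatorname{cone}({\downarrow}B)$. Those of dimension $k-1$ already cover it. For these, $\mathcal C\setminus\{\mathbf 1\}$ is a basic chain of ${\downarrow}B$. By induction, ${\downarrow}B$ is regular. Hence all maximal chains of $\mathcal L$ through $B$ are basic.

It remains to show that every $B'\lessdot\mathbf 1$ is good. Choose a basic chain $\mathcal C$ with $v_{B'}\in\operatorname{cone}(\mathcal C)$, and let $B\lessdot\mathbf 1$ lie on $\mathcal C$. Suppose $B'\ne B$. Then $m_B(B')=m_o(B')=1$, which forces $v_{B'}=v_{\mathbf 1}$.

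The triple $(B,B',\mathbf 1)$ is algebraic. So $D=B\wedge B'$ satisfies $D\le B'$ and $v_D=v_B$. From $m_B(D)=0$ and $B\not\le B'$ we get $D<B$. This contradicts the linear independence of chains in the regular poset ${\downarrow}B$. ⋄

**Theorem 4.1.** *For an algebraic poset $\mathcal L$, the following are equivalent:*

(a) *$\mathcal L$ is regular and $(\mathcal L,\le)$ is a distributive lattice.*

(b) *$\mathcal L$ is regular and satisfies (MC).*

(c) *$\Gamma=\operatorname{cone}(\mathcal L)$.*

*Proof.* (a)⇒(b). Lemma 4.1 makes the uncrossing argument of Hoffman [1982] available. Let $\gamma\in\operatorname{cone}(\mathcal L)$. The vectors $\rho\ge0$ with $\gamma=\sum_A\rho_Av_A$ form a compact set, since $\sum_A\rho_A=\gamma(m_o)$. Choose one that minimizes $\sum_A\rho_Af_0(A)$. If its support contained incomparable sets $A$ and $B$, we could move equal weight from them to $A\cup B$ and to the set $D$ of Lemma 4.1. This would lower the sum.

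(b)⇒(c) is immediate.

(c)⇒(a). By Lemma 4.3, $\mathcal L$ is regular. Given $A,B\in\mathcal L$, choose a maximal chain $\mathcal C$ with $v_A+v_B\in\operatorname{cone}(\mathcal C)$. By (2.1) and the induction used in Lemma 2.1, every $v_X$ is an integer combination of the vectors of $\mathcal C$. So the coordinates of $v_A+v_B$ in this basis are non-negative integers. Evaluation at $m_o$ shows that their sum is $2$. Thus $v_A+v_B=v_C+v_D$ with $D\subseteq C$, and $A\cup B=C\in\mathcal L$ by Lemma 4.2. ⋄

## 5. The Core, the Weber Set and Weighted Values

Let $\mathcal L$ be regular. An ordering $\pi=(\pi_1,\dots,\pi_n)$ of $N$ is *feasible* if all its initial segments belong to $\mathcal L$. Feasible orderings correspond to maximal chains. Given $f$, we write $w^\pi$ for the associated Weber function.

Following Kalai and Samet [1987], a *weight system* $\omega$ consists of an ordered partition $(S_1,\dots,S_q)$ of $N$ and positive weights $\lambda_i$, $i\in N$. It defines a random ordering, which is built from the back. At each step, take the last block that is not yet exhausted. Choose one of its remaining elements with probability proportional to its weight, and put it in the last free position. Let $p_\omega$ be the resulting distribution. For a single block it is

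$$p_\lambda(\pi)=\prod_{k=1}^n\frac{\lambda_{\pi_k}}{\lambda_{\pi_1}+\dots+\lambda_{\pi_k}}. \tag{5.1}$$

The support of $p_\omega$ consists of the orderings that list $S_1$ first, then $S_2$, and so on. We call $\omega$ *feasible* if all these orderings are feasible. The *weighted values* of $f$ are the modular functions

$$\varphi^\omega(f)=\sum_\pi p_\omega(\pi)\,w^\pi\qquad(\omega\text{ feasible}),$$

and $\Phi(f)$ is the set of all of them. Singleton blocks give the Weber functions, so $\mathcal W(f)$ is the convex hull of $\Phi(f)$.

**Example 5.1.** Take the ideals of $N=\{a,b,c\}$ with the single relation $a\prec b$, and let $\wedge=\cap$. Then $\mathcal W(f_0)$ is the triangle with vertices $w^{abc}$, $w^{acb}$ and $w^{cab}$. The set $\Phi(f_0)$ consists only of the two sides that meet in $w^{acb}$.

**Theorem 5.1.** *Let $\mathcal L$ be a regular algebraic poset and $\mathcal K\subseteq\mathcal M$ a closed convex cone. The following are equivalent:*

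(a) *$\mathcal K^\circ\subseteq\Gamma$.*

(b) *$\mathcal P(f)\subseteq\Phi(f)+\mathcal K$ for all $f\in\mathbb R^{\mathcal L}$.*

(c) *$\mathcal P(f)\subseteq\mathcal W(f)+\mathcal K$ for all submodular $f$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Lemma 2.2.

Assume (a), and let $x\in\mathcal P(f)$. Since $\varphi^\omega(f-x)=\varphi^\omega(f)-x$, we may assume $x=0$ and $f\ge0$. The set

$$\Delta=\{\gamma\in\mathcal K^\circ\mid\gamma(m_o)=1\}$$

is convex. By (a), it is compact, and every non-zero member of $\mathcal K^\circ$ is a positive multiple of a member of $\Delta$. By the bipolar theorem, it suffices to find $\varphi\in\Phi(f)$ with $\gamma(\varphi)\ge0$ for all $\gamma\in\Delta$. We may assume $\Delta\ne\emptyset$.

*Step 1: Levels.* For $\gamma\in\Gamma$ with chain representation $\rho$, put

$$t_i(\gamma)=\sum_{A\ni i}\rho_A\qquad(i\in N).$$

By Lemma 2.3, $t_i$ is well defined. It is linear on each of the finitely many closed cones that make up $\Gamma$, and hence continuous. A maximal chain through $\operatorname{supp}(\rho)$ gives a feasible ordering along which $t(\gamma)$ is non-increasing.

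Conversely, let $\pi$ be any feasible ordering along which $t(\gamma)$ is non-increasing. For $A\in\operatorname{supp}(\rho)$, $i\in A$ and $j\notin A$, we have $t_i\ge t_j+\rho_A>t_j$. So every $A\in\operatorname{supp}(\rho)$ is an initial segment of $\pi$, and

$$\gamma(w^\pi)=\sum_A\rho_Af(A)\ge0. \tag{5.2}$$

*Step 2: Weights.* For a feasible ordering $\sigma$, let $\operatorname{pos}_\sigma(i)$ be the position of $i$ in $\sigma$. For $s=1,2,\dots$ define

$$t_i^\sigma(\gamma)=\max\{t_j(\gamma)\mid\operatorname{pos}_\sigma(j)\ge\operatorname{pos}_\sigma(i)\},$$

$$u_i^s(\gamma)=\min_{\sigma\text{ feasible}}\big(s^2\,t_i^\sigma(\gamma)-s\operatorname{pos}_\sigma(i)\big).$$

The term of order $s^2$ will make our random ordering follow the levels. The term of order $s$ will make it feasible. We always have $t^\sigma\ge t$, with equality for some feasible $\sigma$ by Step 1. Hence

$$s^2t_i(\gamma)-sn\le u_i^s(\gamma)\le s^2t_i(\gamma). \tag{5.3}$$

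With the weights $\lambda^s_i(\gamma)=\exp(-u_i^s(\gamma))$, define the continuous map $\psi_s:\Delta\to\mathcal M$ by

$$\psi_s(\gamma)=\sum_{\pi\text{ feasible}}p_{\lambda^s(\gamma)}(\pi)\,w^\pi .$$

We now use the standard existence argument for variational inequalities. Identify $\mathcal M$ with $\mathcal M^*$ by an inner product, and map $\gamma\in\Delta$ to the point of $\Delta$ nearest to $\gamma-\psi_s(\gamma)$. By Brouwer's theorem, this map has a fixed point $\gamma_s$. The nearest point condition says

$$\gamma(\psi_s(\gamma_s))\ge\gamma_s(\psi_s(\gamma_s))\qquad\text{for all }\gamma\in\Delta. \tag{5.4}$$

*Step 3: The limit.* From now on, $u^s$ and $\lambda^s$ are evaluated at $\gamma_s$. Pass to a subsequence along which $\gamma_s\to\gamma_*\in\Delta$ and all ratios $\lambda_i^s/\lambda_j^s$ converge in $[0,\infty]$.

Put $i$ and $j$ into the same block if their ratio has a finite positive limit. Put the block of $i$ before that of $j$ if the limit is $0$. Within each block, take as weights the limiting ratios to one fixed element. This defines a weight system $\omega$. Passing to the limit in each factor of (5.1) shows $p_{\lambda^s}\to p_\omega$.

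Let $p_\omega(\pi)>0$. If $i$ precedes $j$ in $\pi$, then $\lambda_i^s/\lambda_j^s$ is bounded. So there is a constant $c$ such that, along the subsequence,

$$u_j^s-u_i^s\le c\qquad\text{whenever $i$ precedes $j$ in $\pi$}. \tag{5.5}$$

Dividing by $s^2$ and using (5.3), we see that $t(\gamma_*)$ is non-increasing along $\pi$.

*Step 4: Feasibility.* Let $I$ be an initial segment of this $\pi$, and let $j\notin I$. Take $s>c$ in the subsequence and a feasible $\sigma$ attaining the minimum in $u_j^s$.

If some $i\in I$ came after $j$ in $\sigma$, we would have $t_i^\sigma\le t_j^\sigma$ and hence $u_i^s\le u_j^s-s$. This contradicts (5.5). So the predecessors of $j$ in $\sigma$ form a member of $\mathcal L$ that contains $I$ and omits $j$. Since $\mathcal L$ is closed under intersection, $I\in\mathcal L$.

Thus $\omega$ is feasible, and $\psi_s(\gamma_s)$ converges to $\varphi=\varphi^\omega(f)$. By (5.4) and (5.2), every $\gamma\in\Delta$ satisfies

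$$\gamma(\varphi)\ge\gamma_*(\varphi)=\sum_\pi p_\omega(\pi)\,\gamma_*(w^\pi)\ge0 .$$

⋄

We next exhibit a cone that always satisfies (a). For a maximal chain $\mathcal C$ and $B\in\mathcal C$, let $\mu_{\mathcal C,B}$ be the modular function with value $1$ at $B$ and value $0$ on the rest of $\mathcal C$. Call $(\mathcal C,B)$ a *boundary pair* if $\mathcal C$ is the only maximal chain containing $\mathcal C\setminus\{B\}$. Let $\mathcal R$ be the convex cone generated by

$$\{-\mu_{\mathcal C,B}\mid(\mathcal C,B)\text{ a boundary pair}\}.$$

**Theorem 5.2.** *Let $\mathcal L$ be a regular algebraic poset. Then, for all $f\in\mathbb R^{\mathcal L}$,*

$$\mathcal P(f)\subseteq\Phi(f)+\mathcal R .$$

*Moreover, $\mathcal P(0)\subseteq\mathcal R$, with equality if and only if (MC) holds.*

*Proof.* Let $\gamma\in\mathcal R^\circ$. Among the Weber functions of $f_0$, choose $w$ with $\gamma(w)$ maximal, and let $\mathcal C$ be its chain. We have

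$$\gamma=\sum_{B\in\mathcal C}\gamma(\mu_{\mathcal C,B})\,v_B .$$

If $(\mathcal C,B)$ is a boundary pair, the coefficient of $v_B$ is non-negative because $\gamma\in\mathcal R^\circ$. Otherwise, some other maximal chain contains $\mathcal C\setminus\{B\}$. It avoids $B$, and its Weber function $w'$ satisfies

$$w-w'=(f_0(B)-w'(B))\,\mu_{\mathcal C,B}.$$

The factor is positive by Lemma 2.1, so again $\gamma(\mu_{\mathcal C,B})\ge0$. Hence $\mathcal R^\circ\subseteq\Gamma$, and Theorem 5.1 gives the inclusion. The choice $f=0$ yields $\mathcal P(0)\subseteq\mathcal R$.

If $\mathcal R=\mathcal P(0)$, then $\operatorname{cone}(\mathcal L)=\mathcal R^\circ\subseteq\Gamma$, which is (MC). Conversely, assume (MC). Let $(\mathcal C,B)$ be a boundary pair and $A\in\mathcal L$. For $\varepsilon\ge0$, put

$$\gamma_\varepsilon=\varepsilon v_A+\sum_{C\in\mathcal C\setminus\{B\}}v_C .$$

Some maximal chain $\mathcal C'$ has $\gamma_\varepsilon\in\operatorname{cone}(\mathcal C')$ for arbitrarily small $\varepsilon>0$, and hence also for $\varepsilon=0$. Lemma 2.3 gives $\mathcal C\setminus\{B\}\subseteq\mathcal C'$, so $\mathcal C'=\mathcal C$. For these $\varepsilon$ we get $\varepsilon\mu_{\mathcal C,B}(A)=\gamma_\varepsilon(\mu_{\mathcal C,B})\ge0$. Thus $\mu_{\mathcal C,B}\ge0$, and $\mathcal R\subseteq\mathcal P(0)$. ⋄

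**Theorem 5.3.** *For an arbitrary algebraic poset $\mathcal L$, the following are equivalent:*

(a) *$\mathcal P(f)\subseteq\mathcal W(f)+\mathcal P(0)$ for all $f\in\mathbb R^{\mathcal L}$.*

(b) *$\mathcal P(f)\subseteq\mathcal W(f)+\mathcal P(0)$ for all submodular $f$.*

(c) *$\mathcal L$ is regular and $(\mathcal L,\le)$ is a distributive lattice.*

*If they hold, then $\mathcal P(f)\subseteq\Phi(f)+\mathcal P(0)$ for all $f\in\mathbb R^{\mathcal L}$.*

*Proof.* Clearly (a) implies (b). By Lemma 2.2, (b) implies $\Gamma=\operatorname{cone}(\mathcal L)$, and hence (c) by Theorem 4.1. By Theorems 4.1 and 5.2, (c) implies the last assertion, and hence (a). ⋄

The passage from $\mathcal W(f)$ to $\Phi(f)$ has a quantitative consequence.

**Corollary 5.1.** *Let $\mathcal L$ be regular and distributive, and let $h$ be the largest cardinality of a chain in $(N,\preceq)$. For every $f$ and every $x\in\mathcal P(f)$, there is a convex combination $y$ of at most $n-h+1$ Weber functions with $x\le y$. For each such $\mathcal L$, this bound is best possible.*

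*Proof.* By Theorem 5.3, $x\le\varphi^\omega(f)$ for some feasible $\omega$. Its blocks $S_1,\dots,S_q$ are antichains, so $q\ge h$. The Weber functions that occur in $\varphi^\omega(f)$ agree on the $q+1$ sets $C_j=S_1\cup\dots\cup S_j$, $0\le j\le q$. They therefore lie in an affine space of dimension $n-q$, and Carathéodory's theorem gives the bound.

For sharpness, let $S_1$ be the set of minimal elements of $N$, let $S_2$ be the set of minimal elements of the rest, and so on. This gives $h$ blocks, and every set between $C_{j-1}$ and $C_j$ is an ideal. Consider

$$F=\{x\in\mathcal P(f_0)\mid x(C_j)=f_0(C_j)\text{ for }0\le j\le h\}.$$

The Weber function of a maximal chain through all $C_j$ lies in $F$. It is tight only at the $n+1$ independent constraints of that chain. So $\dim F=n-h$.

Let $x\in F$ and $x\le y\in\mathcal W(f_0)$. Since $y\le f_0$, the function $m=y-x\ge0$ vanishes at all $C_j$. Assume inductively that $m$ vanishes on ${\downarrow}C_{j-1}$. For $C_{j-1}\subseteq A\subseteq C_j$ and $B=C_{j-1}\cup(C_j\setminus A)$, Lemma 4.1 gives $m(A)+m(B)=0$, so $m(A)=0$. Thus $m$ vanishes on a maximal chain of ${\downarrow}C_j$, and hence on ${\downarrow}C_j$.

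It follows that $x=y$. The finitely many convex hulls of at most $n-h$ Weber functions have dimension less than $n-h$, so they cannot cover $F$. ⋄

We turn to games. Let $\mathcal L$ be a convex geometry on $N\ne\emptyset$ with $\wedge=\cap$, and let $f(\emptyset)=0$. The modular functions that vanish at $\emptyset$ are identified with vectors in $\mathbb R^N$. Then $\Phi(f)$ consists of the usual weighted Shapley values for feasible weight systems, and

$$\operatorname{core}(f)=\{x\in\mathbb R^N\mid x(N)=f(N),\ x(A)\le f(A)\text{ for all }A\in\mathcal L\}.$$

**Corollary 5.2.** *In this setting, let $\mathcal T\subseteq\mathbb R^N$ be a convex cone such that $\{i\mid t_i\ge\alpha\}\in\mathcal L$ for all $t\in\mathcal T$ and $\alpha\in\mathbb R$. For every $x\in\operatorname{core}(f)$ there is some $\varphi\in\Phi(f)$ with*

$$\sum_{i\in N}t_ix_i\le\sum_{i\in N}t_i\varphi_i\qquad\text{for all }t\in\mathcal T.$$

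*Proof.* Identify $\mathcal M^*$ with $\mathbb R\times\mathbb R^N$ so that $v_A=(1,\chi_A)$, where $\chi_A$ is the incidence vector of $A$. Consider the convex cone

$$G=\{(\tau,\,t+c\chi_N)\mid t\in\mathcal T,\ c\in\mathbb R,\ 0\le t_i+c\le\tau\text{ for all }i\}.$$

Decomposition into level sets shows $G\subseteq\Gamma$. As $\Gamma$ is closed, it contains the closure of $G$. Apply Theorem 5.1 to the cone $\mathcal K$ polar to $G$. We obtain $\varphi\in\Phi(f)$ with $\gamma(x-\varphi)\le0$ for all $\gamma\in G$. Since $x(N)=\varphi(N)$, this is the assertion. ⋄

For $\mathcal L=2^N$ and $\mathcal T=\mathbb R^N$, we get $x=\varphi$, which is the inclusion of Monderer *et al.* [1992].

**Example 5.2.** Let $N\subseteq\mathbb R^d$ be finite. The intersections of $N$ with convex sets form a convex geometry. It fails to be distributive already for three collinear points, and then (1.1) fails by Theorem 5.3. However, concave functions have convex upper level sets. So for each core vector $x$ there is a single weighted Shapley value $\varphi$ such that $\sum_i t(i)x_i\le\sum_i t(i)\varphi_i$ for all concave $t:\mathbb R^d\to\mathbb R$.

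## 6. The Monge and the Greedy Algorithm

The greedy algorithm of Faigle and Kern [1998] requires a basis $(m_i)_{i\in I}$ of $\mathcal M$ with four properties:

(M$_0$) All $m_i$ are non-negative.

(M$_1$) If $A<B$, then $m_i(A)=0\ne m_i(B)$ for some $i$.

(M$_2$) For $J\subseteq I$, the set $\mathcal L_J=\{A\mid m_j(A)=0\text{ for all }j\in J\}$ is empty or has a greatest element.

(M$_3$) If $A<B<C$ and $m_i(A)\ne0\ne m_i(C)$, then $m_i(B)\ne0$.

In their paper, these conditions and (MC) are separate hypotheses. For regular algebraic posets they turn out to be equivalent.

**Proposition 6.1.** *An algebraic poset admits a basis with (M$_0$)–(M$_3$) if and only if it is regular and distributive.*

*Proof.* Suppose such a basis exists, and let $C_0\lessdot\dots\lessdot C_l$ be a maximal chain. For each $k\ge1$, (M$_1$) and (M$_3$) give a basis function that is non-zero at $C_k$ and zero at $C_0,\dots,C_{k-1}$. Together with $m_o$, these functions are independent. So $\mathcal L$ is regular, as Faigle and Kern observed, and $l=n$.

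The last $n-k$ of these functions vanish on ${\downarrow}C_k$, and $V_{C_k}$ has codimension $n-k$. Hence every $V_A$ is spanned by a subset of the dual basis. Given $A$ and $B$, there is thus a set $J$ with

$$V_A+V_B=\{\gamma\mid\gamma(m_j)=0\text{ for all }j\in J\}.$$

The greatest element $C$ of $\mathcal L_J$ satisfies $A,B\subseteq C$ and $v_C\in V_A+V_B$.

We show by induction on $|C\setminus B|$ that these two properties force $C=A\cup B$. If $B\ne C$, choose $B\subseteq E\lessdot C$. Then $A\not\subseteq E$, since $v_C\notin V_E$. By Lemma 3.2(a), $v_C-v_E\in V_A$. Using $V_B\subseteq V_E$ and (3.2), we get

$$v_E\in(V_A+V_B)\cap V_E=V_{A\cap E}+V_B .$$

By induction, $E=(A\cap E)\cup B$, and so $C=A\cup B$. Hence $\mathcal L$ is distributive.

Conversely, let $\mathcal L$ be regular and consist of the ideals of $(N,\preceq)$. For $k\in N$, let $B=\{i\mid i\not\succeq k\}$, $C=B\cup\{k\}$ and $g_k=m_{BC}$. Then $g_k(A)=0$ if $k\notin A$, and $g_k(A)=1$ if $k$ is maximal in $A$. Working downwards in $(N,\preceq)$, set

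$$m_k=g_k+c_k\sum_{j\succ k}m_j .$$

If each $c_k$ is chosen large enough, then $m_k(A)>0$ for $k\in A$ and $m_k(A)=0$ for $k\notin A$. These functions and $m_o$ are triangular on a maximal chain, so they form a basis. Properties (M$_0$), (M$_1$) and (M$_3$) are clear, and (M$_2$) holds because $\mathcal L$ is closed under unions. ⋄

Lemma 3.1 lets us dispense with a special basis. The following variant of the Monge algorithm of Faigle and Kern uses the functions $m_{BT}$ instead. It applies to every regular $\mathcal L$ and every $\gamma\in\mathcal M^*$.

**Monge Algorithm:**

*Initialize:* $\rho\leftarrow0$; $\eta\leftarrow\gamma$; $T\leftarrow N$.

*Iterate:* WHILE $T\ne\emptyset$ DO:

- Choose $B\lessdot T$ with $\eta(m_{BT})$ minimal.
- $\rho_T\leftarrow\eta(m_{BT})$; $\eta\leftarrow\eta-\rho_Tv_T$; $T\leftarrow B$.

*Finish:* $\rho_\emptyset\leftarrow\eta(m_o)$.

In $n$ iterations, $T$ runs through a maximal chain $\mathcal C$. Given $f$, the *Greedy Algorithm* returns the Weber function $w$ of $f$ for this chain.

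**Theorem 6.1.** *Let $\mathcal L$ be a regular algebraic poset and $\gamma\in\mathcal M^*$. The output satisfies $\gamma=\sum_{C\in\mathcal C}\rho_Cv_C$, and the following are equivalent:*

(a) *$\gamma\in\Gamma$.*

(b) *$\rho\ge0$.*

(c) *For every submodular $f$, the function $w$ maximizes $\gamma$ over $\mathcal P(f)$.*

*If $\mathcal L$ is distributive and $\rho\not\ge0$, then $\gamma$ is unbounded above on every $\mathcal P(f)$.*

*Proof.* By (3.1), each iteration preserves $\eta\in V_T$. So the final $\eta$ equals $\rho_\emptyset v_\emptyset$, which proves the formula for $\gamma$.

(a)⇒(b). Suppose that $\eta$ has a chain representation $\rho^*$ at the start of an iteration. By Lemma 3.1, $\rho^*$ is supported in ${\downarrow}T$, and for every $B\lessdot T$,

$$\eta(m_{BT})=\sum_{A\not\subseteq B}\rho^*_A\ge\rho^*_T .$$

Equality holds for a lower neighbor $B$ that contains all members of the chain $\operatorname{supp}(\rho^*)\setminus\{T\}$. Hence $\rho_T=\rho^*_T\ge0$, and the new $\eta$ again has a chain representation. At the end, $\rho_\emptyset=\eta(m_o)\ge0$.

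(b)⇒(c). By Lemma 2.1, $w\in\mathcal P(f)$. Every $m\in\mathcal P(f)$ satisfies

$$\gamma(m)=\sum_{C\in\mathcal C}\rho_Cm(C)\le\sum_{C\in\mathcal C}\rho_Cf(C)=\gamma(w).$$

(c)⇒(a). For $f=f_0$, the function $w$ is tight only on $\mathcal C$. Linear programming duality gives $\gamma\in\operatorname{cone}(\mathcal C)$.

Finally, let $\mathcal L$ be distributive. Then $\Gamma=\mathcal P(0)^\circ$ by Theorem 4.1. So any $\gamma\notin\Gamma$ is positive on some recession direction of the non-empty polyhedron $\mathcal P(f)$. ⋄
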